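# Identical Interests or Cycles: Mixed-Strategy Improvement in Irreducible Games

Claude

*Autonomous unpublished manuscript*

A finite game is *irreducible* if every proper group of players has a member whose indifference curves over his own lotteries turn with an outsider's play. It is proved that the mixed extension of such a game has no improvement cycle if and only if, against completely mixed opponents, all players rank their own lotteries by one common expected payoff. Suppose that dependence is also reciprocal; both conditions hold in almost every game with at least three strategies per player. Then either the game is a weighted potential game, or improvement paths lead from almost every mixed profile to almost every other. In the second case some better-reply version of fictitious play fails to converge and, with at least four strategies per player, gradient learning with suitable metrics has a stable cycle near any given closed curve. *Journal of Economic Literature* Classification Numbers: C72, C73.

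## INTRODUCTION

Suppose that the players of a finite game revise their mixed strategies over time, each moving in a direction that raises his own current payoff. Monderer and Shapley [11] proved that one such process, the fictitious play of Brown [3], approaches equilibrium when all players have the same payoff function. Their argument uses little about the process except that it pushes the common payoff upward. It therefore extends to weighted potential games [12] and to many other myopic processes (Sandholm [15]). We ask for the converse. In which games does myopic learning converge regardless of its details?

One might expect a much larger class, because the argument needs only some function that increases with every unilateral improvement. In pure strategies the class is indeed larger: it includes the ordinal potential games, which contain open sets of games. Monderer and Shapley [11, Remark 3] proposed an ordinal extension of their theorem, and Berger [2] proved one for alternating fictitious play in nondegenerate two-person games. But learning moves mixed strategies, and an example of Sela, reported in [12], shows that an ordinal potential need not extend to them. We show that, for sufficiently interdependent players, the ordinal theory in mixed strategies collapses to the cardinal one.

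Player $i$ *responds* to Player $j$ if $j$'s strategy can change the direction of $i$'s indifference hyperplanes. A game is *irreducible* if this relation is strongly connected. It is *reciprocal* if any two players either respond to each other or have no effect on each other's incentives. Every irreducible two-person game is reciprocal. Almost every game with at least three strategies per player has both properties, and so does almost every such game with identical payoffs. We prove the following.

* An irreducible game has no improvement cycle in mixed strategies if and only if the players' rankings of their own lotteries, against completely mixed opponents, are those of a game with identical payoffs (Theorem A).
* If an irreducible reciprocal game is not a weighted potential game, then improvement paths join any two completely mixed profiles at which no player is totally indifferent (Theorem B).
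* Among irreducible reciprocal games, only the weighted potential games make every better-reply version of fictitious play converge (Theorem C).
* In all other irreducible reciprocal games with at least four strategies per player, gradient learning with suitable metrics has a stable cycle near any prescribed closed curve (Theorem D).

The negative conclusions cover zero-sum games, games with strictly dominant strategies, and games arbitrarily close to identical payoffs.

Several earlier results are related. Morris and Ui [13] give conditions under which two games with the same better replies have the same payoffs up to affine changes. Adler, Daskalakis, and Papadimitriou [1] show that games which are strictly competitive in mixed strategies are affine variants of zero-sum games. In both papers the functions being compared are expected payoffs from the outset, whereas here the common expected payoff has to be constructed. Ewerhart [5] derives necessary conditions for an ordinal potential near an interior equilibrium of a smooth game. Hofbauer and Hopkins [7] characterize zero-sum games by the stability of a mixed equilibrium under all perturbed best-response dynamics. The impossibility theorems of [6, 8] find a bad game for a given dynamic; we find a bad dynamic for a given game. Candogan, Ozdaglar, and Parrilo [4] show that fictitious play ends near equilibrium in games close to potential games. By Theorem C, no such statement holds uniformly over better-reply rules.

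Theorem B is a noncooperative counterpart of the intransitivity theorems of McKelvey [9] and Schofield [16] for voting. From [9] we take the idea of examining the frontier of the set of reachable points. Our main step shows that a piece of this frontier must be a level set of a common expected payoff.

## 1. IMPROVEMENT PATHS AND BARRIERS

Let $\Gamma$ be a finite game with players $1,\dots,n$, where $n\ge2$. Player $i$ has the mixed strategy simplex $\Delta^i$ and the expected payoff $U^i$. Let $X$ be the set of completely mixed profiles in $\Delta=\prod_i\Delta^i$. Topological and algebraic notions refer to the affine hull of $\Delta$. *Generic* means outside the zero set of a nonzero polynomial. A function is *multilinear* if it is affine in each $x^i$, that is, if it is the expected value of a payoff function on pure profiles.

Let $V^i$ be the tangent space of $\Delta^i$, and let $\partial_i$ denote the Euclidean gradient along $V^i$. The incentives of Player $i$ are described by
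$$\pi^i(x)=\partial_iU^i(x)\in V^i ,$$
which does not depend on $x^i$. For $h\in V^i$, the profile $x+h$ is obtained by replacing $x^i$ with $x^i+h$. This move is an *improvement* if $\pi^i(x)\cdot h>0$. An *improvement path* is a nonempty finite sequence of successive improvements. It is a *cycle* if it ends where it starts. A profile $x\in X$ is *regular* if $\pi^i(x)\ne0$ for every $i$.

The *rank* of an affine map is the dimension of the linear span of its values. It equals the dimension of the span of its coordinate functions, and it is unchanged by restriction to an open set. Player $i$ *responds* to $j\ne i$ if the map $x^j\mapsto\pi^i(x)$ has rank at least 2 for some, and hence for generic, $x^{-ij}$. Two players are *linked* if each responds to the other.

We call $\Gamma$ *irreducible* if every nonempty proper set of players has a member who responds to a nonmember. This requires at least three strategies per player. We call $\Gamma$ *reciprocal* if $i$ and $j$ are linked whenever $\pi^i$ depends on $x^j$. Throughout this section $\Gamma$ is irreducible.

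**LEMMA 1.** *Let $b$ and $m$ be affine maps into a Euclidean space, with $b$ of rank at least 2. If $m(x)$ and $b(x)$ are linearly dependent for all $x$ in a nonempty open set, then $m=rb$ for a constant $r$.*

*Proof.* Choose linearly independent coordinate functions $b_1,b_2$, with $b_1$ nonconstant. We have $m_kb_1=m_1b_k$ identically for every $k$. The irreducible polynomial $b_1$ does not divide $b_2$, so it divides $m_1$. Thus $m_1=rb_1$, and then $m_k=rb_k$. ∎

A *box* is a set $B=\prod_iB^i\subseteq X$ with nonempty open convex factors. A *barrier* in $B$ is a nonempty proper subset $F$ of $B$ such that $F$ is the closure in $B$ of its interior, and no improvement leads from $F$ to $B\setminus F$.

**LEMMA 2.** *If a box $B$ has no barrier, then for all regular $x,y\in B$ there is an improvement path in $B$ from $x$ to $y$.*

*Proof.* Let $R$ be the set of endpoints of improvement paths in $B$ from $x$. Letting the players make small improvements in turn shows that $R$ has nonempty interior. Let $F$ be the closure of $\operatorname{int}R$ in $B$.

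Suppose that $z\in F$ and that $z\to z+h$ is an improvement in $B$. Translation by $h$ maps the part of $\operatorname{int}R$ near $z$ into $\operatorname{int}R$, so $z+h\in F$. As there is no barrier, $F=B$. The set of starting points of improvement paths in $B$ to $y$ also has nonempty interior, and therefore it meets $R$. ∎

For the rest of this section, fix a barrier $F$ in a box $B$. When $\pi^j\neq0$, a move that leaves Player $j$ indifferent is a limit of improvements. Hence, for $x,x+h\in B$ and $h\in V^j$,
$$\pi^j(x)\ne0,\quad \pi^j(x)\cdot h=0\quad\Longrightarrow\quad(x\in F\iff x+h\in F).\tag{1.1}$$

A *chart for Player $i$* consists of a box $W\subseteq B$ on which $\pi^i\ne0$, and a function $\Phi(x)=U^i(x)-c(x^{-i})$, such that
$$F\cap W=\{x\in W:\Phi(x)\ge0\}$$
and $\Phi(\cdot,x^{-i})$ has a zero in $W^i$ for every $x^{-i}\in W^{-i}$. No regularity of $c$ is assumed. We record three facts.

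(F1) *If two profiles differ only in coordinate $i$, and one lies in $\operatorname{int}F$ and the other in $B\setminus F$, then $i$ has a chart.* Indeed, for $x^{-i}$ in a suitable small box, $\pi^i\neq0$ and the slice of $F$ in $B^i$ is nonempty, proper, closed, and closed under increases of $U^i$. It is thus a half-space intersected with $B^i$.

(F2) *In a chart, $c$ is continuous on a residual set. Every zero of $\Phi$ is a limit of* good zeros, *that is, of zeros at which $\Phi$ is continuous.* Since $F$ is closed, $c$ is lower semicontinuous, which gives the first assertion. A zero $x$ is a limit of points $x_k\in\operatorname{int}F$ with $c$ continuous at $x_k^{-i}$. The inequality $c(x_k^{-i})\le U^i(x_k)$ and lower semicontinuity give $c(x_k^{-i})\to c(x^{-i})$. Small adjustments of $x_k^i$ then give good zeros tending to $x$.

(F3) *A chart remains a chart when $W^{-i}$ is shrunk. It can also be shrunk to an arbitrarily small box around a good zero.* For the latter, shrink $W^i$ first and $W^{-i}$ afterwards.

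**LEMMA 3.** *Every player has a chart, and the graph of linked pairs is connected.*

*Proof.* The boundary of $F$ is nowhere dense. We can therefore choose $x\in\operatorname{int}F$ and $y\in B\setminus F$ so that none of the profiles $(y^1,\dots,y^k,x^{k+1},\dots,x^n)$ lies on it. By (F1), some player has a chart.

Suppose that $k$ has a chart $(W,\Phi)$ and responds to $i$. By Baire's theorem, $c$ has two continuity points $p,p'\in W^{-k}$ that differ only in coordinate $i$ and give linearly independent values of $\pi^k$. The hyperplanes $\Phi(\cdot,p)=0$ and $\Phi(\cdot,p')=0$ are distinct and meet $W^k$. So $\Phi(x^k,p)\Phi(x^k,p')<0$ for some $x^k\in W^k$, and (F1) gives a chart for $i$. By irreducibility, every player has a chart.

We next prove:

(∗) *If $k$ responds to $i$ but $i$ does not respond to $k$, then $k$ responds to every player to whom $i$ responds.*

Take a chart for $k$. We may assume that $\pi^i\ne0$ on it. To see this, first shrink $W^{-k}$ so that $\pi^i$ never vanishes identically in $x^k$, and so that $x^i\mapsto\pi^k$ always has rank at least 2. Varying $x^i$ then produces distinct hyperplanes $\Phi(\cdot,x^{-k})=0$, and $\pi^i$ cannot vanish on two of them. Now apply (F2) and (F3).

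On this chart the hyperplane $\pi^i(x)^\perp\subset V^i$ does not depend on $x^k$. By (1.1), moving $x^i$ along it leaves the slice of $F$ in $W^k$ unchanged, and hence leaves the line $\mathbb R\pi^k$ unchanged. Thus the derivative of this line with respect to $x^i$ vanishes on $\pi^i(x)^\perp$.

Suppose that $i$ responds to $j$ and $k$ does not. Then this derivative is independent of $x^j$. For generic values of the other coordinates, the hyperplanes $\pi^i(x)^\perp$ span $V^i$ as $x^j$ varies. So the derivative is zero, which contradicts the assumption that $k$ responds to $i$. This proves (∗).

Finally, suppose that a component $C$ of the graph of linked pairs is not the whole set of players. Some $k\in C$ responds to a player outside $C$. Let $D$ be the set of all players outside $C$ to whom $k$ responds, and let $i\in D$ respond to $j$. As $i\notin C$, he does not respond to $k$. So $k$ responds to $j$, by (∗).

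If $j$ were in $C$, we could apply (∗) to Player $i$ repeatedly, along a chain of links from $j$ to $k$, and conclude that $i$ responds to $k$. Hence $j\in D$. No member of $D$ responds to a nonmember, contradicting irreducibility. ∎

The next lemma turns ordinal information into cardinal information.

**LEMMA 4.** *Let $(W,\Phi)$ be a chart for $i$, and let $j$ be linked to $i$. There is a chart $(W',\Phi')$ for $j$, with $W'\subseteq W$, such that $\Phi=r\Phi'$ on $W'$. Here $r>0$ is a quotient of polynomials that do not vanish on $W'$.*

*Proof.* Shrink $W$ so that, for every $x^{-ij}$ in it, the maps $x^j\mapsto\pi^i$ and $x^i\mapsto\pi^j$ have rank at least 2, and one fixed entry of $\partial_i\partial_jU^j$ is nonzero. An affine map of rank at least 2 cannot vanish on a hyperplane. So by (F2) and (F3) we may also assume that $\pi^j\ne0$ on $W$.

*Step 1. After further shrinking, $\Phi$ is affine in $x^j$.* Call a zero $x$ of $\Phi$ *flat* if $\pi^j(\cdot,x^{-i})$ has rank at most 1 on the hyperplane $\Phi(\cdot,x^{-i})=0$.

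Suppose first that every zero is flat. Fix $x^{-ij}$, and let $\mathcal L$ be the space of affine functions of $x^i$ spanned by the coordinates of $\pi^j$. This space does not depend on $x^j$, and its dimension is at least 2. The affine functions vanishing on the hyperplane are the multiples of $\Phi(\cdot,x^{-i})$. So flatness implies that $\dim\mathcal L=2$ and that $\Phi(\cdot,x^{-i})\in\mathcal L$ for every $x^j\in W^j$.

The gradients $\pi^i$ of these functions span a space of dimension at least 2. Hence the gradient map is injective on $\mathcal L$, and $\Phi(\cdot,x^{-i})$ is a linear function of $\pi^i$. It is therefore affine in $x^j$.

Suppose now that some zero is not flat. This is an open condition, so some good zero $z$ is not flat. We can choose $h_0\in V^j$ such that $\pi^j(\cdot,z^{-i})\cdot h_0$ vanishes at $z^i$ but not on the whole hyperplane $\Phi(\cdot,z^{-i})=0$. For all $(x^{-i},h)$ near $(z^{-i},h_0)$, the two affine equations in $x^i$,
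$$\Phi(x)=0,\qquad\pi^j(x)\cdot h=0,\tag{1.2}$$
have independent linear parts. Since $c$ is continuous at $z^{-i}$, they have a solution $x^i\in W^i$.

Let $E$ be the part of $W^i$ on which the second equation holds, and let $x^j+sh\in W^j$. By (1.1), the functions $\Phi(\cdot,x^{-i})$ and $\Phi(\cdot,x^{-i}+sh)$ are nonnegative on the same subset of $E$. The solution of (1.2) is a boundary point of this subset in $E$, so both functions vanish there. Consequently
$$c(x^{-i}+sh)=U^i(x^i,x^{-i}+sh),$$
which is affine in $s$.

Thus, on a small box around $z^{-i}$, the function $c$ is affine along every direction in an open subset of $V^j$. Choosing a basis from this subset shows that $c$ is locally a polynomial in $x^j$. Its Hessian form vanishes on an open set of directions, so $c$ is affine in $x^j$.

*Step 2. Proportionality.* Fix $x^{-ij}$, and set $m(x^i)=\partial_j\Phi$. This is an affine map, and it is nonconstant because $\pi^i$ depends on $x^j$. At a zero of $\Phi$, no improvement by $j$ can lower $\Phi$. So $m$ is there a nonnegative multiple of $\pi^j$.

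As $x^j$ varies, we obtain at least two distinct hyperplanes $\Phi(\cdot,x^{-i})=0$, and $m$ cannot vanish on both. Hence $\Phi$ has a zero at which $m\ne0$. Every nearby $x^i$ is then part of a zero, for a suitable $x^j$. Lemma 1 gives $m=r\pi^j$, where $r=r(x^{-ij})>0$.

Differentiation in $x^i$ gives $\partial_i\partial_jU^i=r\,\partial_i\partial_jU^j$, so $r$ has the stated form. Put $\Phi'=\Phi/r$. Then $U^j-\Phi'$ does not depend on $x^j$. Shrinking $W^j$, and then $W^{-j}$, around a good zero makes $\Phi'$ a chart for $j$. ∎

**LEMMA 5.** *There are a multilinear function $P$ and a box of regular profiles in $B$ on which $\partial_jP$ is a positive multiple of $\pi^j$ for every $j$.*

*Proof.* By Lemma 3, we can apply Lemma 4 along a walk of links that visits every player. We obtain a box $W$ of regular profiles and a function $\Phi$ with a zero $z\in W$, such that
$$\Phi=\frac{N_j}{D_j}\,\bigl(U^j-c_j(x^{-j})\bigr)\qquad\text{for every }j.\tag{1.3}$$
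The polynomials $N_j,D_j$ do not vanish on $W$, and $N_j/D_j>0$.

Let $D=\prod_jD_j$ and $Q=D\Phi$. By (1.3), $Q$ is a polynomial of bounded degree in each $x^j$ separately. Interpolation on a product grid shows that $Q$ is a polynomial. Setting $x^j=z^j$ in (1.3) then gives $c_j=p_j/q_j$, where $p_j,q_j$ are polynomials in $x^{-j}$ and $q_j\ne0$ on $W$.

We have $Q(z)=0$ and $\partial_jQ(z)\ne0$. So $Q=PQ_1$, where $P$ is an irreducible polynomial, $P(z)=0$, and $Q_1(z)\ne0$. Choose the signs so that $P$ is a positive smooth multiple of $\Phi$ near $z$. By (1.3),
$$QD_jq_j=DN_j\,(q_jU^j-p_j).$$
Since $DN_j$ does not vanish at $z$, the polynomial $P$ divides $q_jU^j-p_j$, which has degree one in $x^j$. This holds for every $j$, so $P$ is multilinear.

At each zero of $\Phi$ near $z$, (1.3) shows that $\partial_jP$ is a positive multiple of $\pi^j$. Neither vector depends on $x^j$, and every $x^{-j}$ near $z^{-j}$ is part of such a zero. The conclusion therefore holds on a box around $z$. ∎

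## 2. IDENTICAL INTERESTS OR CYCLES

A function $P:X\to\mathbb R$ is an *ordinal potential* if $P(x+h)-P(x)$ and $U^i(x+h)-U^i(x)$ have the same sign whenever $h\in V^i$ and $x,x+h\in X$. No continuity is required. A *common utility* is a multilinear ordinal potential. Thus $\Gamma$ has a common utility exactly when, on $X$, its players rank their own strategies as in a game with identical payoff functions.

The game is a *weighted potential game* [12] if there are a multilinear $P$ and constants $w_i>0$ with $\partial_iP=w_i\pi^i$ for all $i$. Such a game has identical interests in the sense of [11].

Call a nonempty open set of regular profiles *free* if no box contained in it has a barrier.

**THEOREM A.** *For an irreducible game the following are equivalent.*

(a) *There is no improvement cycle in $\Delta$.*

(b) *There is an ordinal potential on $X$.*

(c) *There is a common utility.*

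(d) *There is no free set.*

*Proof.* Clearly (c) implies (b). A slight contraction toward the center of $\Delta$ moves any improvement cycle into $X$, so (b) implies (a). By Lemma 2, (a) implies (d).

Assume (d). Regular profiles are generic, so every box contains a box with a barrier. Take $P$ from Lemma 5. Linear dependence is a polynomial condition, and hence, generically,
$$\partial_iP=\kappa_i\pi^i,\tag{2.1}$$
where $\kappa_i$ is a nonzero rational function of $x^{-i}$. By Lemma 1, $\kappa_i$ does not depend on $x^j$ if $i$ responds to $j$. For linked players, equality of the mixed derivatives of $P$ gives
$$\kappa_i\,\partial_i\partial_jU^i=\kappa_j\,\partial_i\partial_jU^j\not\equiv0.\tag{2.2}$$

Let $P'$, with multipliers $\kappa_i'$, come from any other barrier. By (2.2) and Lemma 3, the ratio $\kappa_i'/\kappa_i$ is the same for all $i$. It is thus independent of every $x^i$, and so it is constant. By Lemma 5, every box therefore contains a box on which all the $\kappa_i$ have the same sign.

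Let $Z$ be the generic set of regular profiles at which all the $\kappa_i$ are defined and nonzero. By continuity, their signs agree at every point of $Z$. Since $\kappa_i$ does not depend on $x^i$, this common sign is the same at any two points of $Z$ that differ in one coordinate. Any two points of $Z$ can, after a small perturbation, be joined in $Z$ by changing one coordinate at a time. So the sign is constant on $Z$, and it is positive.

It remains to pass from $Z$ to $X$. For $h\in V^i$, the multilinear functions $\partial_iP\cdot h$ and $\pi^i\cdot h$ have the same sign on $Z$. A nonzero multilinear function is harmonic, so it takes both signs near each of its zeros. Hence, if one of the two functions is positive or negative at a point of $X$, so is the other. Thus $P$ is a common utility. ∎

**THEOREM B.** *For an irreducible reciprocal game exactly one of the following holds.*

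(a) *It is a weighted potential game.*

(b) *No box has a barrier. In particular, an improvement path leads from every regular profile to every regular profile, inside any box that contains both.*

*Proof.* Under (b) there are cycles, so the alternatives exclude each other. Suppose that some box has a barrier. Lemma 5 gives (2.1), with all the $\kappa_i$ positive on some box. It suffices to show that they are constant.

Fix $j$, and let $J$ be the set of players on whose strategies $\kappa_j$ depends. Then $j\notin J$. Let $k\in J$. By Lemma 1, $j$ does not respond to $k$. By reciprocity, $\pi^j$ does not depend on $x^k$, and $\pi^k$ does not depend on $x^j$. Therefore
$$\partial_k\kappa_j\otimes\pi^j=\partial_k\partial_jP=\pi^k\otimes\partial_j\kappa_k.$$
Generically, then, $\pi^k$ is parallel to the nonzero vector $\partial_k\kappa_j$, which depends only on the strategies of players in $J$. So no member of $J$ responds to a nonmember. By irreducibility, $J$ is empty. ∎

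## 3. LEARNING

Along an improvement path the players move one at a time. In a learning process they move together. An *improving loop* is a smooth map $\gamma:\mathbb R/\mathbb Z\to X$ such that
$$\pi^i(\gamma(t))\cdot\dot\gamma^i(t)>0\qquad\text{for all }i\text{ and }t.\tag{3.1}$$
Such a loop contains no equilibrium.

**LEMMA 6.** *An irreducible game without a common utility has an improving loop. If the game is also reciprocal, every continuous closed curve in $\Delta$ is a uniform limit of improving loops.*

*Proof.* We first approximate a closed curve lying in a free set. Choose finely spaced points along it, perturbed so that consecutive points differ in every coordinate. Join consecutive points by Lemma 2, inside small boxes contained in the free set. This gives a piecewise linear closed curve $\gamma_0$ of regular profiles, close to the given curve. Every player moves on it, and $\pi^i(\gamma_0)\cdot\dot\gamma_0^i$ has a positive lower bound on the intervals where $i$ moves.

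For each $i$ choose one such interval. Choose a smooth periodic $\xi^i$ with $\pi^i(\gamma_0)\cdot\dot\xi^i\ge1$ outside it, using the interval itself to close up $\xi^i$. For small $\delta>0$, the curve $\gamma_0+\delta\xi$ satisfies (3.1) almost everywhere, with lower bound $\delta/2$. Convolution with a narrow smooth kernel gives an improving loop.

By Theorem A a free set exists, which proves the first assertion. In the reciprocal case the set of all regular profiles is free, by Theorem B. Moreover, the coordinates of $\pi^i$ have no nonconstant common factor. If such a factor depended on $x^j$, the quotient would not, and $\pi^i$ would depend on $x^j$ without $i$ responding to $j$. Hence the nonregular profiles in $X$ lie in an algebraic set of codimension at least 2. Every closed curve in $\Delta$ can thus be approximated by closed curves of regular profiles. ∎

Let $0<\theta\le1$. Given mixed action profiles $g(1),g(2),\ldots\in\Delta$, define the beliefs $f(t)=\frac1t\sum_{s\le t}g(s)$. The sequence is a *$\theta$-fictitious play* if, for all $i$ and $t$,
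$$\pi^i(f(t))\cdot\bigl(g^i(t+1)-f^i(t)\bigr)\ \ge\ \theta\max_{y^i\in\Delta^i}\pi^i(f(t))\cdot\bigl(y^i-f^i(t)\bigr).\tag{3.2}$$
That is, each player improves on his own past average by at least a fraction $\theta$ of what a best reply would gain. For $\theta=1$ and pure actions this is Brown's process. The play *converges* if every limit point of the beliefs is an equilibrium.

**THEOREM C.** *In an irreducible reciprocal game, every $\theta$-fictitious play converges for every $\theta\in(0,1]$ if and only if the game is a weighted potential game. Otherwise, arbitrarily near any closed curve in $\Delta$ there is a loop that contains no equilibrium and is the limit set of the beliefs of a $\theta$-fictitious play, for some $\theta>0$.*

*Proof.* The "if" part is the argument of [11]. Let $P$ be a weighted potential, and set
$$a(f)=\sum_i\max_{y^i\in\Delta^i}\partial_iP(f)\cdot(y^i-f^i).$$
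This function is Lipschitz and nonnegative, and it vanishes exactly at the equilibria. By (3.2),
$$P(f(t+1))-P(f(t))\ge\frac{\theta\,a(f(t))}{t+1}-O(t^{-2}),$$
so $\sum_ta(f(t))/t<\infty$. If $a(f(t))\ge2\delta$, then $a(f(s))\ge\delta$ for $t\le s\le(1+\eta)t$, where $\eta>0$ does not depend on $t$. These stages contribute a fixed positive amount to the sum. Hence $a(f(t))\to0$.

If the game is not a weighted potential game, Theorem B and Lemma 6 give an improving loop $\gamma$ near the given curve. Put $f(t)=\gamma(\varepsilon\log t)$, $g(1)=f(1)$, and
$$g(t+1)=f(t)+(t+1)\bigl(f(t+1)-f(t)\bigr).$$
Then $f$ is the belief sequence of $g$. Uniformly in $t$,
$$g(t+1)-f(t)=\varepsilon\beta_t\,\dot\gamma(\varepsilon\log t)+O(\varepsilon^2),\qquad \beta_t=(t+1)\log(1+1/t)\in[1,2].$$
For small $\varepsilon>0$, all the $g(t)$ lie in $\Delta$, and the left side of (3.2) has a positive lower bound. So (3.2) holds for some $\theta>0$. The limit set of the beliefs is the whole loop. ∎

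The failure does not require players who coordinate their revisions or keep track of time. Consider the *gradient dynamics*
$$\dot x^i=G^i(x^i)\,\pi^i(x),\qquad x\in X,\tag{3.3}$$
where $G^i(x^i)$ is a symmetric positive definite operator on $V^i$ that depends smoothly on $x^i$. Each player climbs his own payoff in his own Riemannian metric, using only his own strategy and payoff vector. The replicator dynamic is of this form; see Mertikopoulos and Sandholm [10].

**THEOREM D.** *Let $\Gamma$ be irreducible, with at least four strategies for each player. Some dynamic (3.3) has an asymptotically stable nonconstant periodic orbit if and only if $\Gamma$ has no common utility. If $\Gamma$ is also reciprocal and is not a weighted potential game, the orbit can be placed arbitrarily close to any closed curve in $\Delta$.*

*Proof.* A common utility increases strictly along nonconstant solutions, so it excludes periodic orbits. Suppose that there is none, and take a loop $\gamma$ from Lemma 6. Number the players so that each $i\ge2$ responds to some $j<i$. This is possible by irreducibility.

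*Step 1. Preparing the loop.* Let $z=\gamma(0)$. Given vectors $h^i\perp\pi^i(z)$, define an $n\times n$ matrix $L$ by
$$L_{ij}=\partial_i\partial_jU^i(z)\bigl(h^i,\dot\gamma^j(0)\bigr)\quad(j\ne i),\qquad L_{ii}=-\sum_{j\ne i}L_{ij}.$$
It annihilates $\mathbf 1=(1,\dots,1)$. We arrange that
$$|\lambda+1|<1\quad\text{for every eigenvalue }\lambda\text{ of }L\text{ on }\mathbb R^n/\mathbb R\mathbf 1.\tag{3.4}$$

Translate $\gamma$ slightly so that $z$ is generic. We can then choose $w^j$ with $\pi^j(z)\cdot w^j>0$, and $h^i\perp\pi^i(z)$, such that for each $i\ge2$ we have $\partial_i\partial_jU^i(z)(h^i,w^j)\ne0$ for some $j<i$. Take $h^1=0$.

Consider the velocity $v=(\delta w^1,\delta^2w^2,\dots,\delta^nw^n)$ in place of $\dot\gamma(0)$, and rescale $h^i$ so that $L_{ii}=-1$ for $i\ge2$. As $\delta\to0$, the matrix $L$ tends to a lower triangular matrix with diagonal $(0,-1,\dots,-1)$. So (3.4) holds for a small $\delta>0$.

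To give the loop this velocity, add $\eta\,\beta(t/\eta)(v-\dot\gamma(0))$ to $\gamma(t)$ near $t=0$. Here $\beta$ is smooth with compact support, $\beta(0)=0$, $\beta'(0)=1$, and $-\rho\le\beta'\le1$. The velocities satisfying (3.1) at $z$ form an open convex set. So (3.1) survives if $\rho$, and then $\eta$, are small.

Each $\gamma^i$ is an immersed circle in a space of dimension at least 3. A further $C^1$-small perturbation makes every $\gamma^i$ an embedding. It preserves (3.1) and, after a small adjustment of the $h^i$, also (3.4).

*Step 2. Making the loop an orbit.* With $p=\pi^i(\gamma(t))$ and $u=\dot\gamma^i(t)$, set
$$G^i(\gamma^i(t))=\frac{uu^{\mathsf T}}{p\cdot u}+I-\frac{pp^{\mathsf T}}{|p|^2}.$$
This operator is positive definite and maps $p$ to $u$. Extend it to a smooth positive definite field. Then $\gamma$ solves (3.3).

*Step 3. Making the orbit stable.* On a tube around $\gamma^i$ use coordinates $(s^i,\nu^i)$ in which $\gamma^i(t)=(t,0)$. Denote the variables of the linearized equation by $(\sigma^i,\nu^i)$. This equation has the constant solution $(\sigma,\nu)=(\mathbf 1,0)$, and we work modulo the line it spans. The orbit is asymptotically stable if the period map on this quotient has norm less than one.

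Write
$$\dot\nu^i=\sum_jM_{ij}(t)\sigma^j+(\text{terms linear in }\nu),\qquad\text{where }\sum_jM_{ij}=0.$$
For $j\ne i$, the vector $M_{ij}$ is the $\nu^i$-component of $G^i(\partial_j\pi^i)\dot\gamma^j$. The functional $u\mapsto h^i\cdot G^i(z^i)^{-1}u$ vanishes at $\dot\gamma^i(0)$, so it is a linear function $\ell_i$ of the $\nu^i$-component. Thus $\ell_iM_{ij}(0)=L_{ij}$ for all $i,j$.

Near $\gamma^i$, we may add to $G^i$ any symmetric operator that is linear in $\nu^i$ and smooth in $s^i$. This keeps $\gamma$ an orbit, and a cutoff outside a thin tube keeps $G^i$ positive definite. Since $\pi^i\ne0$ on the loop, we can in this way add any linear function of $\nu^i$, with smooth periodic coefficients, to Player $i$'s linearized equation.

On an interval $0\le t\le\tau$, add $K^2\ell_i\nu^i$ to $\dot\sigma^i$ and $-2K\nu^i$ to $\dot\nu^i$, where $K$ is large. In the variables $\sigma$ and $\mu=K\nu$, the matrix of the system on this interval is $KA(t)+O(1)$, where
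$$A(t)(\sigma,\mu)=\bigl((\ell_i\mu^i)_i,\ M(t)\sigma-2\mu\bigr).$$
An eigenvalue $\zeta\neq-2$ of $A(0)$ on the quotient satisfies $\zeta(\zeta+2)=\lambda$ for some $\lambda$ in (3.4). Then $|\zeta+1|<1$. So all eigenvalues have negative real part.

For small $\tau$, a quadratic Lyapunov function for $A(0)$ serves for all $A(t)$ with $0\le t\le\tau$. In the original variables, the transition map over $[0,\tau]$ therefore has norm $O(Ke^{-\alpha K})$ for some $\alpha>0$. The transition map over $[\tau,1]$ does not depend on $K$. Fix $K$ so that the period map has norm below $1/2$.

Finally, replace the indicator of $[0,\tau]$ in the added terms by a smooth function close to it in $L^1$. The norm stays below one, and the terms are now realized by smooth operators $G^i$. ∎

## 4. REMARKS

(1) *A coordination game.* Let the two players have the $3\times3$ payoff matrices $\operatorname{diag}(1,1,1)$ and $\operatorname{diag}(1,1,2)$. This game is obtained from one with identical payoffs by an ordinal transformation of the kind considered in [11, Remark 3], and it has no improvement cycle in pure strategies. It is irreducible. The forms $\partial_1\partial_2U^1$ and $\partial_1\partial_2U^2$ both equal 2 at $(e_1-e_2,e_1-e_2)$, but they equal 2 and 3 at $(e_1-e_3,e_1-e_3)$. So it is not a weighted potential game.

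By Theorem B, improvement paths lead from arbitrarily near any strict equilibrium to arbitrarily near any profile. The same holds after each player's first strategy is made strictly dominant by a bonus.

(2) *Irreducibility cannot be dropped.* In a $2\times3$ game let $x$ be the probability of the first row, and let $(y_1,y_2,y_3)$ be Player 2's strategy. Take
$$U^1=x(y_1-y_2),\qquad U^2=x(y_1-y_2)+(1+x)y_3.$$
Then $U^2/(1+x)$ is an ordinal potential. By Lemma 1, a common utility would be a positive multiple of $U^2$ plus an affine function of $x$. Its derivative in $x$ could not vanish on the whole segment $y_1=y_2$, where Player 1 is indifferent. So there is no common utility.

(3) *Reciprocity cannot be dropped from Theorem B.* Take a three-person game with three strategies per player and the common payoff $u(y^1,y^2)+u'(y^2,y^3)$, where $u,u'$ are generic. Multiply Player 1's payoff by a positive nonconstant function of $y^3$. The resulting game is irreducible and has a common utility. It is not a weighted potential game, because $\pi^1$ depends on $x^3$ while $\pi^3$ does not depend on $x^1$.

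(4) *Arbitrary finite games.* Let $C$ be a set of at least two players on which the response relation is strongly connected. For generic fixed mixed strategies of the other players, the game induced on $C$ is irreducible. Hence, in any finite game whose mixed extension has no improvement cycle, each of these induced games has a common utility.

(5) *Limits of the results.* Theorem C does not characterize convergence for $\theta=1$ alone. That class also contains the two-person zero-sum games, by Robinson's theorem [14]. The number $\theta$ in Theorem C and the metrics in Theorem D depend on the game and on the curve. The fourth strategy in Theorem D is used only to embed the curves $\gamma^i$, and we do not know whether it is needed.
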